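# Sharp iteration bounds for the sequential parametric convex approximation method on smooth problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the sequential parametric convex approximation method for problems in $n\ge2$ variables with a convex objective and a compact feasible set. The problem functions are assumed to be smooth of order $s>\max\{2,n-1\}$, and the convex upper estimates to have a quadratic error. Under a Slater condition, all but $O(\varepsilon^{-1-(n-2)/(s-1)})$ iterates are $\varepsilon$-KKT points. Without any constraint qualification, all but $O(\varepsilon^{-1-(n-1)/s})$ iterates are $\varepsilon$-Fritz John points, with an extra logarithmic factor if the gradient of the objective vanishes at a feasible point. Both exponents are below the usual exponent 2. For $n\ge3$ both are attained by families of problems with uniform constants. The method is not modified, and neither strict convexity nor a Łojasiewicz inequality is required. The constants depend on the dimension.

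**Keywords** sequential parametric convex approximation · iteration complexity · quantitative Sard theorem · truss optimization

## 1 Introduction

The Sequential Parametric Convex Approximation method (SPCA) of Beck et al (2010), a form of the inner approximation algorithm of Marks and Wright (1978), addresses the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m. \tag{P}
$$

All functions are differentiable, and $f,g_{p+1},\dots,g_m$ are convex. Each remaining $g_i$ comes with a continuous upper estimate $G_i(z,y)$, convex and differentiable in $z$, and a continuous rule $y=\psi_i(x)$ for its parameter. From a feasible point $x=x_k$, the method moves to a solution $x_{k+1}$ of

$$
\min_{z\in\mathbb R^n} f(z)\quad\text{s.t.}\quad G_i(z,\psi_i(x))\le0\ \ (i\le p),\qquad g_i(z)\le0\ \ (i>p). \tag{$P_x$}
$$

The main theorem of Canelas, Carrasco and López states that, under a Slater condition, this iteration is a closed descent map. When the feasible set $X$ is compact, every accumulation point is therefore a Karush–Kuhn–Tucker (KKT) point. Their theorem gives no rate.

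Other work supplies rates of two kinds. For methods of this family, Lipschitz gradients and bounded multipliers give an $\varepsilon$-KKT point in $O(\varepsilon^{-2})$ iterations; see Boob et al (2025), Wang et al (2025, Theorem 1), and the gap estimate of Yurtsever and Sra (2022). Faster rates are known under a Kurdyka–Łojasiewicz (KL) inequality (Bolte and Pauwels 2016; Yu et al 2021; Xu et al 2026), and Josz (2023) obtains the exponent 1 for bounded gradient sequences of definable functions. However, even $C^\infty$ functions can violate the KL inequality (Absil et al 2005). The standard examples for the exponent 2, on the other hand, use unbounded iterates or a growing dimension (Cartis et al 2010; Carmon et al 2020).

In this paper we show that smoothness of the problem functions already lowers the exponent, and we determine by how much. Suppose that $X$ is compact, $n\ge2$, the functions of (P) are smooth of order $s>\max\{2,n-1\}$, and the upper estimates have a quadratic error. Under the Slater condition, the total number of iterates that are not $\varepsilon$-KKT points is

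$$
O\big(\varepsilon^{-1-\frac{n-2}{s-1}}\big).
$$

Without that condition, the number of iterates that are not $\varepsilon$-Fritz John points is

$$
O\big(\varepsilon^{-1-\frac{n-1}{s}}\big),
$$

up to a logarithm if $\nabla f$ vanishes somewhere on $X$. The bounds are uniform in the starting point, and for $n\ge3$ both exponents are optimal for the SPCA method. For $C^\infty$ data, every exponent larger than 1 is valid in every dimension.

The idea is that a slow iteration can take place only at a nearly critical value of the objective, and there are few such values. Counting nearly critical values through Taylor polynomials and semialgebraic geometry is due to Yomdin (1983); for a qualitative Sard theorem covering maxima of smooth functions, see Barbet et al (2013). We adapt Yomdin's argument to inequality constraints whose multipliers may be nonunique or unbounded. Our lower bounds build on the constructions of Osgood (1903) and Whitney (1935); winding paths also appear in the lower bounds of Vavasis (1993). We are not aware of an earlier derivation of the two exponents above.

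Section 2 proves the upper bounds and extends them to non-differentiable constraints and inexact steps. Section 3 treats robust trusses. Section 4 gives the matching examples, and Section 5 concludes.

## 2 General Algorithm

Throughout, $n\ge2$ and $X$ is nonempty and compact. For $x\in X$ put

$$
\Delta(x)=f(x)-\min(P_x).
$$

An SPCA sequence starts in $X$ and satisfies $f(x_k)-f(x_{k+1})=\Delta(x_k)$. To shorten formulas, we write $G_i(z;x)$ for $G_i(z,\psi_i(x))$ if $i\le p$, and for $g_i(z)$ if $i>p$.

The first two assumptions are those of Canelas, Carrasco and López.

**Assumption 1** *For all $x,z$ and $i$, we have $g_i(z)\le G_i(z;x)$ and $g_i(x)=G_i(x;x)$.*

Thus the feasible set of $(P_x)$ contains $x$ and lies in $X$. Moreover $\nabla_zG_i(x;x)=\nabla g_i(x)$, because $x$ minimizes $G_i(\cdot;x)-g_i$.

**Assumption 2** *For each $x\in X$ there is $\bar y$ with $G_i(\bar y;x)<0$ for all $i$.*

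By continuity and compactness, there is then a *margin* $\gamma>0$: for each $x\in X$, some $\bar y\in X$ satisfies $G_i(\bar y;x)\le-\gamma$ for all $i$.

**Assumption 3** *There are a real $s>\max\{2,n-1\}$, a constant $M\ge1$, and a compact convex set $D$ containing all points within distance 1 of $X$, with the following property. On $D$, the derivatives of $f,g_1,\dots,g_m$ of orders $0,\dots,j$, where $j=\lceil s\rceil-1$, have norm at most $M$. Those of order $j$ are Hölder continuous with exponent $s-j$ and constant $M$.*

For an integer $s$ in this range, it suffices that the functions be of class $C^s$.

**Assumption 4** *$G_i(z;x)\le g_i(z)+M\|z-x\|^2$ for all $x\in X$, $z\in D$ and all $i$.*

This holds, after enlarging $M$, if the gradients of the functions $G_i(\cdot;x)$ are uniformly Lipschitz on $D$. No higher smoothness is asked of the upper estimates.

Assumptions 1 and 3 are in force until Section 2.1. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $n,m,s,M$ and $\operatorname{diam}D$, and also on $\gamma$ where Assumption 2 is used.

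**Definition 1** Let $\Sigma=\{\mu\in\mathbb R^{m+1}_+:\mu_0+\dots+\mu_m=1\}$. For $x\in X$ and $\mu\in\Sigma$ put

$$
R(x,\mu)=\Big\|\mu_0\nabla f(x)+\sum_{i=1}^m\mu_i\nabla g_i(x)\Big\|^2+\sum_{i=1}^m\mu_i|g_i(x)|,\qquad r(x)=\min_{\mu\in\Sigma}\sqrt{R(x,\mu)} .
$$

The point $x$ is an *$\varepsilon$-Fritz John point* if $r(x)\le\varepsilon$. It is an *$\varepsilon$-KKT point* if some $\lambda\in\mathbb R^m_+$ satisfies

$$
\Big\|\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)\Big\|\le\varepsilon,\qquad \sum_i\lambda_i|g_i(x)|\le\varepsilon^2 .
$$

An $\varepsilon$-KKT point has $r(x)\le\sqrt2\,\varepsilon$. The Slater condition gives a converse.

**Lemma 1** *Under Assumption 2 there is a constant $c_0\in(0,1]$ such that, for $x\in X$, $\mu\in\Sigma$ and $0<\varepsilon\le1$:*

*(i) $R(x,\mu)\le c_0$ implies $\mu_0\ge c_0$;*

*(ii) $|g_i(x)|\le c_0$ implies $\|\nabla g_i(x)\|\ge c_0$;*

*(iii) $r(x)\le c_0\varepsilon$ implies that $x$ is an $\varepsilon$-KKT point.*

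*Proof* Convexity gives $g_i(x)+\nabla g_i(x)^\top(\bar y-x)\le-\gamma$, which proves (ii). Multiplying by $\mu_i$ and summing, we obtain

$$
(1-\mu_0)\gamma\le R(x,\mu)+\operatorname{diam}D\,\big(\sqrt{R(x,\mu)}+M\mu_0\big).
$$

This proves (i). For (iii), take $\lambda_i=\mu_i/\mu_0$ with $\mu$ attaining $r(x)$. ∎

The next lemma compares $(P_x)$ with the moving balls subproblem of Auslender et al (2010). It needs no constraint qualification.

**Lemma 2** *Under Assumption 4, if $x\in X$ and $r(x)>0$, there is $\mu\in\Sigma$ with $\mu_0>0$ and*

$$
\Delta(x)\ge\frac{R(x,\mu)}{6M\mu_0}. \tag{1}
$$

*In particular, $\Delta(x)\ge r(x)^2/(6M)$ on $X$.*

*Proof* Put $L=3M$ and

$$
Q_0(d)=\nabla f(x)^\top d+\tfrac L2\|d\|^2,\qquad Q_i(d)=g_i(x)+\nabla g_i(x)^\top d+\tfrac L2\|d\|^2 .
$$

Let $\bar d$ minimize $Q_0$ subject to $Q_1,\dots,Q_m\le0$. Since $Q_0(\bar d)\le0$, we have $\|\bar d\|\le2M/L\le1$. By Assumptions 3 and 4, $x+\bar d$ is feasible for $(P_x)$ and $\Delta(x)\ge-Q_0(\bar d)$.

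The system $Q_1,\dots,Q_m<0$ has a solution. Otherwise, by separation, a convex combination of these functions would be nonnegative everywhere, and computing its minimum would give $r(x)=0$. Hence there is a multiplier $\lambda\ge0$ for which

$$
-Q_0(\bar d)=-\min_d\Big(Q_0+\sum_i\lambda_iQ_i\Big)(d)=\sum_i\lambda_i|g_i(x)|+\frac{\|\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)\|^2}{2L(1+\sum_i\lambda_i)} .
$$

Take $\mu=(1,\lambda)/(1+\sum_i\lambda_i)$. ∎

To count nearly critical values we use the following theorem.

**Theorem 1** *For a semialgebraic family of subsets of a fixed Euclidean ball there is a constant $K$ with the following property. Each member has at most $K$ connected components, and any two points of one component can be joined inside it by a curve of length at most $K$.*

*Proof* See Yomdin and Comte (2004, Chapter 4). ∎

From now on, to each $\delta\in(0,1]$ we associate the radius

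$$
\rho=\delta^{1/(s-1)},\qquad\text{so that}\qquad \delta\le\rho\le1,\quad \rho^s=\delta\rho .
$$

On a ball of radius $\rho$ centred in $X$, each problem function differs from its Taylor polynomial of degree $\lceil s\rceil-1$ by at most $C\delta\rho$. Their gradients differ by at most $C\delta$.

**Lemma 3** *Let $B$ be a ball of radius $\rho$ centred at $x^\circ\in X$, and let $0<\theta\le1$. The set*

$$
\{f(x):x\in X\cap B,\ R(x,\mu)\le\delta^2\text{ for some }\mu\in\Sigma\text{ with }\mu_0\ge\theta\}
$$

*is covered by at most $C$ intervals of length $C\delta\rho/\theta$.*

*Proof* Since $s>2$, we can fix an integer $q$ with $2-2/q\ge1+1/(s-1)$. Let $P_0,P_1,\dots,P_m$ be the Taylor polynomials of $f,g_1,\dots,g_m$ at $x^\circ$. For $\|y\|\le1$ and $v\in[0,1]^m$ define

$$
\Pi(y,v)=\theta P_0(x^\circ+\rho y)+\sum_{i=1}^m v_i^qP_i(x^\circ+\rho y).
$$

Given $x$ and $\mu$ as in the statement, write $x=x^\circ+\rho y$ and choose $v_i^q=\theta\mu_i/\mu_0\le\mu_i$. The Taylor estimates give

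$$
\|\nabla_y\Pi(y,v)\|\le C\delta\rho,\qquad|\Pi(y,v)-\theta f(x)|\le C\delta\rho. \tag{2}
$$

Furthermore,

$$
v_i^{q-1}|g_i(x)|=\big(v_i^q|g_i(x)|\big)^{1-1/q}|g_i(x)|^{1/q}\le C\delta^{2-2/q}\le C\delta\rho .
$$

Hence $\|\nabla_v\Pi(y,v)\|\le C\delta\rho$ as well.

As the coefficients of $\Pi$ and the number $t$ vary, the subsets $\{\|\nabla\Pi\|\le t\}$ of the domain form one semialgebraic family. By Theorem 1, each has at most $C$ components, and $\Pi$ varies by at most $Ct$ on each component. Take $t=C\delta\rho$ and use (2). ∎

We also need to know how many balls the iterates can visit.

**Lemma 4** *There is a constant $C_0$ such that, whenever $C_0\delta\le\beta\le1$, the set*

$$
Z_i(\beta)=\{x\in X:\|\nabla g_i(x)\|\ge\beta,\ |g_i(x)|\le\rho\beta\}
$$

*is covered by at most $C\rho^{1-n}\beta^{-1/(s-1)}$ balls of radius $\rho$ centred in $X$.*

*Proof* Write $g=g_i$ and $\beta'=\beta/(4\sqrt n)$. Take $x\in Z_i(\beta)$, let $B$ be the ball of radius $\rho$ about $x$, and let $P$ be the Taylor polynomial of $g$ at $x$. Then

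$$
A:=\max_j\max_B|\partial_jP|\ge\beta/\sqrt n .
$$

If $C_0$ is large, $\|\nabla g-\nabla P\|\le A/4$ on $B$. Consequently $|g|\le C\rho A$ on $B$.

All norms on polynomials of bounded degree are equivalent, so each $\partial_jP$ is $(CA/\rho)$-Lipschitz on $B$. Therefore $B$ contains a ball of radius $c\rho$ on which $|\partial_jP|\ge A/2$ for some $j$. For a suitable constant $C_1$, this smaller ball lies in

$$
Y_j=\{z\in D:|\partial_jg(z)|\ge\beta',\ |g(z)|\le C_1\rho|\partial_jg(z)|\}.
$$

We now bound the volume of $Y_j$. Let $u$ be the restriction of $g$ to a chord of $D$ parallel to the $j$-th axis. Divide the chord into at most $C\beta^{-1/(s-1)}$ pieces, on each of which $u'$ is within $\beta'/4$ of a Taylor polynomial $\pi$.

In one piece, the set $\{|\pi|\ge\beta'/2\}$ contains all points of $Y_j$ and consists of at most $C$ intervals. On each interval, $u'$ has constant sign and $|\pi|/2\le|u'|\le3|\pi|/2$. If two points $t<t'$ of such an interval belong to $Y_j$, equivalence of norms gives

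$$
c(t'-t)\max_{[t,t']}|\pi|\le\tfrac12\int_t^{t'}|\pi|\le|u(t')-u(t)|\le3C_1\rho\max_{[t,t']}|\pi| .
$$

Thus $t'-t\le C\rho$. By Fubini's theorem, $\operatorname{vol}Y_j\le C\rho\beta^{-1/(s-1)}$.

Finally, choose a maximal $\rho$-separated subset of $Z_i(\beta)$. The balls of radius $\rho$ about its points cover $Z_i(\beta)$ and overlap at most $3^n$ times. Each contains a part of $\bigcup_jY_j$ of volume at least $c\rho^n$. The bound follows. ∎

**Lemma 5** *Under Assumption 2, for $\delta\le c$, the set $\{f(x):x\in X,\ r(x)\le\delta\}$ is covered by at most $C\rho^{1-n}$ intervals of length $\delta\rho$.*

*Proof* Let $R(x,\mu)\le\delta^2$. By Lemma 1, $\mu_0\ge c_0$.

If $|g_i(x)|\le c_0\rho$ for some $i$, then $x\in Z_i(c_0)$, again by Lemma 1. Lemmas 4 and 3, with $\beta=\theta=c_0$, cover the values at all such points.

Otherwise $\mu_i\le\delta^2/(c_0\rho)\le C\delta$ for all $i\ge1$, so $\|\nabla f(x)\|\le C\delta$. By convexity,

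$$
f(x)-\min_Xf\le\operatorname{diam}D\,\|\nabla f(x)\|. \tag{3}
$$

These values therefore lie in one interval of length $C\delta$. It splits into $C/\rho\le C\rho^{1-n}$ intervals of length $\delta\rho$. ∎

We can now prove the main result.

**Theorem 2** *Let $n\ge2$, let $X$ be compact, and let Assumptions 1, 3 and 4 hold. For every SPCA sequence and every $\varepsilon\in(0,1/2]$:*

*(a) The number of indices $k$ for which $x_k$ is not an $\varepsilon$-Fritz John point is at most*

$$
C\,\varepsilon^{-1-\frac{n-1}{s}}\log(1/\varepsilon).
$$

*If $\|\nabla f\|\ge\omega>0$ on $X$, the logarithm can be omitted, with $C$ depending also on $\omega$.*

*(b) If Assumption 2 also holds, the number of indices $k$ for which $x_k$ is not an $\varepsilon$-KKT point is at most*

$$
C\,\varepsilon^{-1-\frac{n-2}{s-1}} .
$$

*Proof* (a) For each $k$ with $r(x_k)>\varepsilon$, take $\mu^k$ from Lemma 2 and put $\delta_k=\sqrt{R(x_k,\mu^k)}>\varepsilon$. Let $\bar\delta$ be a small constant. The total decrease of $f$ is at most $2M$, so by (1) at most $C$ indices have $\delta_k>\bar\delta$.

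It remains to count, for $\delta=2^{-l}\bar\delta>\varepsilon$, the indices with $\delta/2<\delta_k\le\delta$. They satisfy

$$
f(x_k)-f(x_{k+1})\ge c\delta^2/\mu^k_0. \tag{4}
$$

Put

$$
b_k=\mu^k_0\|\nabla f(x_k)\|,\qquad \bar b=\delta^{1-(n-1)/s}.
$$

Both $\bar b/\delta$ and $\rho\bar b^2/\delta^2$ tend to infinity as $\delta\to0$. For the second ratio, note that $2(n-1)/s>1/(s-1)$.

*Indices with $b_k\le\bar b$.* By (4), the decrease is at least $c\delta^2\|\nabla f(x_k)\|/\bar b$. If $\|\nabla f\|\ge\omega$, there are at most

$$
C\bar b/\delta^2=C\delta^{-1-(n-1)/s} \tag{5}
$$

such indices.

In general, (3) shows that each such step multiplies $f(x_k)-\min_Xf$ by at most $1-c\delta^2/\bar b$. This quantity is nonincreasing and at most $2M$. Before each such step it is at least $c\delta^2$, by (4). So (5) holds with an additional factor $\log(1/\delta)$.

*Indices with $b_k>\bar b$.* Group them according to

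$$
b<b_k\le2b,\qquad\theta<\mu_0^k\le2\theta,
$$

where $b\in\{\bar b,2\bar b,4\bar b,\dots\}$, $b\le M$, and $\theta\in\{\frac12,\frac14,\dots\}$. For a given $b$, at most $C\log(1/\delta)$ values of $\theta$ occur, because $\mu_0^k>b/M$. If $\|\nabla f\|\ge\omega$, at most $C$ values occur, because also $\mu_0^k\le2b/\omega$.

Fix a group and put $\beta=b/(2mM)$. For an index in the group,

$$
\Big\|\sum_{i\ge1}\mu_i^k\nabla g_i(x_k)\Big\|\ge b-\delta\ge b/2 .
$$

Hence $\mu_i^k\|\nabla g_i(x_k)\|\ge M\beta$ for some $i$. For this $i$ we have $\|\nabla g_i(x_k)\|\ge\beta$ and $\mu_i^k\ge\beta$, and so $|g_i(x_k)|\le\delta^2/\beta$. If $\bar\delta$ is small enough, then $\delta^2/\beta\le\rho\beta$ and $\beta\ge C_0\delta$. Thus $x_k\in Z_i(\beta)$.

By Lemma 4, the iterates of the group lie in at most $C\rho^{1-n}b^{-1/(s-1)}$ balls. By Lemma 3, their objective values within one ball lie in at most $C$ intervals of length $C\delta\rho/\theta$. By (4) and monotonicity, these values are at least $c\delta^2/\theta$ apart. Each ball therefore accounts for at most $C\rho/\delta$ indices.

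Summing the geometric series in $b$, we obtain

$$
C\delta^{-1}\rho^{2-n}\bar b^{-1/(s-1)}=C\delta^{-1-(n-1)/s},
$$

multiplied by the bound on the number of values of $\theta$. Summing over $\delta$ proves (a).

(b) By Lemma 2, a step with $\delta/2<r(x_k)\le\delta$ decreases $f$ by at least $c\delta^2$. By Lemma 5, for small $\delta$ the number of such steps is at most

$$
C\rho^{1-n}\,\frac{\delta\rho}{\delta^2}=C\delta^{-1-(n-2)/(s-1)}. \tag{6}
$$

As before, at most $C$ steps have $r(x_k)$ above a small constant. Sum (6) over the dyadic values $\delta>c_0\varepsilon$ and apply Lemma 1(iii). ∎

*Remark 1* Under the assumptions of Theorem 2, $r(x_k)\to0$. Every accumulation point is thus a Fritz John point, and a KKT point in case (b). In that case, at least half of the first $k$ iterates are $\varepsilon_k$-KKT points with

$$
\varepsilon_k=O\big(k^{-(s-1)/(s+n-3)}\big).
$$

For $C^\infty$ data this gives $O(k^{-a})$ for every $a<1$, whereas the usual argument gives $O(k^{-1/2})$.

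### 2.1 The non-differentiable case

Suppose now that $g_i=h_i\circ H_i$, where $h_i$ is convex, Lipschitz and semialgebraic. We impose the smoothness in Assumption 3 on $f$ and on the maps $H_i$. The convex functions $G_i(\cdot;x)$ need not be differentiable, and the data need only be defined on $D$. Constants may now depend also on the $h_i$.

**Proposition 1** *In this setting, let Assumptions 1 and 4 hold, and let the Slater condition hold with margin $\gamma$ at every iterate. Then every accumulation point is a KKT point in the sense of Clarke, and for $0<\varepsilon\le1/2$,*

$$
\#\{k:\Delta(x_k)>\varepsilon^2\}\le C\varepsilon^{-1-\frac{n-1}{s-1}} .
$$

*If $D$, $f$ and the $H_i$ are also semialgebraic, the count is $O(1/\varepsilon)$, with a constant depending on the problem.*

*Proof* Put $\Lambda=2M/\gamma$ and $F=f+\Lambda\max\{0,g_1,\dots,g_m\}$. Then $F=h\circ H$, where $H=(f,H_1,\dots,H_m)$ and $h$ is convex, Lipschitz and semialgebraic.

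Let $x$ be an iterate, let $z\in D$, and put $t=\max\{0,G_1(z;x),\dots,G_m(z;x)\}$. The point $(\gamma z+t\bar y)/(\gamma+t)$ is feasible for $(P_x)$. Hence

$$
f(x)-\Delta(x)\le f(z)+\Lambda t\le F(z)+\Lambda M\|z-x\|^2 .
$$

We pass to a nearby, almost stationary point, in the spirit of Drusvyatskiy et al (2021). Suppose that $\Delta(x)\le\delta^2<1$, and let $\hat x$ minimize $F+(\Lambda M+1)\|\cdot-x\|^2$ over $D$. Comparing with the value at $x$ gives

$$
\|\hat x-x\|\le\delta,\qquad|F(\hat x)-f(x)|\le C\delta^2 .
$$

The point $\hat x$ is interior to $D$. By the chain rule, there is $v\in\partial h(H(\hat x))$ with $\|H'(\hat x)^\top v\|\le C\delta$.

Since $\Delta(x_k)\to0$, every accumulation point $x^*$ satisfies $0\in\partial F(x^*)$. The subdifferential rule for a maximum gives the KKT conditions.

For the count, take $\delta$ small and cover $X$ by $C\rho^{-n}$ balls of radius $\rho$ centred in $X$. For a centre $x^\circ$, let $P$ be the Taylor polynomial of $H$ at $x^\circ$ and put

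$$
\Phi(y,e)=P(x^\circ+\rho y)+\delta\rho e .
$$

Let $S$ be the set of pairs with $\|y\|\le2$ and $\|e\|\le C$ for which some $v\in\partial h(\Phi(y,e))$ satisfies $\|P'(x^\circ+\rho y)^\top v\|\le C\delta$. With suitable constants, $H(\hat x)\in\Phi(S)$ whenever $x$ lies in this ball.

The sets $S$ belong to one semialgebraic family. Along a unit-speed curve in $S$, convexity gives $(h\circ\Phi)'=v^\top\Phi'$ almost everywhere, for every $v\in\partial h(\Phi)$. This derivative is therefore at most $C\delta\rho$ in absolute value.

By Theorem 1, the values $f(x)$ belonging to the ball lie in at most $C$ intervals of length $C\delta\rho$. So at most $C\rho^{1-n}/\delta$ steps have $\delta^2/4<\Delta(x_k)\le\delta^2$. Summing over dyadic $\delta$ gives the bound.

In the semialgebraic case, apply the same argument directly to the family

$$
\{z\in D:\|H'(z)^\top v\|\le C\delta\text{ for some }v\in\partial h(H(z))\}.
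$$

All the values then lie in a bounded number of intervals of length $O(\delta)$, which gives $O(1/\delta)$ steps. ∎

### 2.2 Using other descent algorithms

The proof of Theorem 2 uses only feasibility and objective values. It therefore applies to every sequence in $X$ with

$$
f(x_k)-f(x_{k+1})\ge\eta\,\Delta(x_k)
$$

for a fixed $\eta>0$, with constants depending on $\eta$. This covers damped steps, and inner solvers that achieve a fixed fraction of the optimal decrease.

Under the Slater condition, less accurate upper estimates can also be used.

**Proposition 2** *Let Assumptions 1–3 hold. Replace Assumption 4 by $G_i(z;x)\le g_i(z)+M\|z-x\|^{1+\nu}$ for $x\in X$ and $z\in D$, where $0<\nu\le1$. Then all but $O(\varepsilon^{-1/\nu-(n-2)/(s-1)})$ SPCA iterates are $\varepsilon$-KKT points.*

*Proof* Write $r=r(x)$. By the minimax theorem,

$$
\min_d\Big[\max\big\{\nabla f(x)^\top d,\ \max_i\,(g_i(x)+\nabla g_i(x)^\top d)\big\}+\tfrac14\|d\|^2\Big]=-r^2,
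$$

and the minimizer satisfies $\|d\|\le2r$.

Take $t=cr^{1/\nu-1}$ with $c$ small, so that $t\le1$ and $\|td\|\le1$. At $x+td$, the linearized constraints and the linearized change of $f$ are at most $-tr^2$. The linearization errors of $f$ and of $G_i(\cdot;x)$ are at most $C(tr)^{1+\nu}\le tr^2/2$. Hence $\Delta(x)\ge cr^{1+1/\nu}$.

Lemma 5 does not use Assumption 4. We may therefore repeat (6) with $\delta^{1+1/\nu}$ in the denominator. ∎

For comparison, Wang et al (2025) obtain $O(\varepsilon^{-1/\nu-1})$ for a proximal version of the method, without higher smoothness.

## 3 Structural optimization model

Let $x\in\mathbb R^n$ be the vector of bar volumes of a truss. Its stiffness matrix is $K(x)=\sum_ix_iK^i$, where the $K^i$ are positive semidefinite and have a positive definite sum. Let $q^0$ be the main load, and let $q^1,\dots,q^N$ generate the ellipsoid of secondary loads. Put

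$$
H_{jl}(x)=(q^l)^\top K(x)^{-1}v^j,
$$

where $v^j$ selects a displacement or a stress. The robust model of Canelas, Carrasco and López is

$$
\min\sum_ix_i\quad\text{s.t.}\quad|H_{j0}(x)|+\big\|(H_{jl}(x))_{l=1}^N\big\|\le\bar v_j\ \ \forall j,\qquad x_{\min}\le x_i\le U\ \ \forall i. \tag{7}
$$

We assume $x_{\min}>0$ and $\bar v_j>0$.

### 3.1 SPCA approximation of the structural model

The parameter rule of Beck et al (2010) for $|H_{jl}|$ degenerates where $H_{jl}(x)=0$. We use an upper estimate that is defined at every design. Put $a=K(x)^{-1}q^l$, $b=K(x)^{-1}v^j$ and $E=K(z)-K(x)$. For $z>0$, the resolvent identity gives

$$
H_{jl}(z)=H_{jl}(x)-a^\top Eb+(Ea)^\top K(z)^{-1}Eb .
$$

Define

$$
F_{jl}(z;x)=|H_{jl}(x)-a^\top Eb|+\tfrac12(Ea)^\top K(z)^{-1}Ea+\tfrac12(Eb)^\top K(z)^{-1}Eb,
$$

$$
G_j(z;x)=F_{j0}(z;x)+\big\|(F_{jl}(z;x))_{l=1}^N\big\|-\bar v_j. \tag{8}
$$

**Proposition 3** *Apply the SPCA method with (8) to (7), from a feasible design of total volume less than $U$. Every accumulation point is a KKT point in the sense of Clarke, and only $O(1/\varepsilon)$ iterations reduce the volume by more than $\varepsilon^2$.*

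*Proof* Choose units in which $x_{\min}=2$, and let $D=[1,U+1]^n$. The function $(w,K)\mapsto w^\top K^{-1}w$ is jointly convex. So each $F_{jl}(\cdot;x)$ is convex and nonnegative, and $G_j(\cdot;x)$ is convex.

By the Cauchy–Schwarz inequality, on $D$,

$$
|H_{jl}(z)|\le F_{jl}(z;x)\le|H_{jl}(z)|+C\|z-x\|^2 .
$$

This gives Assumptions 1 and 4.

At $\bar y=(1+t)x$ with $0<t<1$, we have $F_{jl}(\bar y;x)\le(1-t)|H_{jl}(x)|+Ct^2$. Hence $G_j(\bar y;x)\le-t\bar v_j+Ct^2$ for feasible $x$. No bar of any iterate exceeds the initial total volume. A small fixed $t$ therefore gives a uniform margin for all constraints, including the bounds. The data are smooth and semialgebraic on $D$, so Proposition 1 applies. ∎

## 4 Worst-case Examples

We now show that the exponents of Theorem 2 are optimal, even for a linear objective and a single nonconvex constraint approximated by balls. In this section $n\ge3$, $n'=n-1$ and $s>n'$. Constants depend only on $n$ and $s$.

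### 4.1 A long curve

**Lemma 6** *For each integer $\ell\ge1$ there is a simple closed $C^\infty$ curve $\varphi:\mathbb R\to\mathbb R^{n'}$, of unit speed and period $T$, such that:*

*(i) $c3^{n'\ell}\le T\le C3^{n'\ell}$ and $\|\varphi\|\le C3^\ell$;*

*(ii) $\operatorname{dist}(t-t',T\mathbb Z)\le C(1+\|\varphi(t)-\varphi(t')\|)^s$ for all $t,t'$;*

*(iii) within a distance $r_0$ of the curve, the parameter $t(y)$ of the point nearest to $y$ is smooth modulo $T$. The radius $r_0$, and bounds for each derivative of positive order of $\varphi$ and $t(\cdot)$, are independent of $\ell$.*

*Proof* We use Peano's ordering with gaps, following Osgood (1903). We construct simple lattice paths $\Gamma_\ell$ that join the corners $0$ and $(a_\ell,\dots,a_\ell)$ of the cube $[0,a_\ell]^{n'}$. Let $\Gamma_0$ be a monotone edge path in the unit cube, and put

$$
a_0=1,\qquad b_\ell=\lceil3^{\ell n'/s}\rceil,\qquad a_{\ell+1}=3a_\ell+2b_\ell .
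$$

Inside the next cube, place $3^{n'}$ cubes of side $a_\ell$, separated by gaps of width $b_\ell$. Traverse each from a corner to the opposite corner by a reflected copy of $\Gamma_\ell$, starting at the origin. After cube number $k=0,1,\dots,3^{n'}-2$, cross a gap by a straight segment in coordinate $j$, where $j$ is the position of the lowest ternary digit of $k$ that differs from 2.

Such a crossing keeps the direction of travel in coordinate $j$ and reverses it in the others. Before the first crossing in coordinate $j$, and after the last, there are $3^{j-1}-1$ other crossings, an even number. Between successive ones there are alternately $3^{j-1}-1$ and $2\cdot3^{j-1}-1$. The $j$-th position of the cubes therefore runs through $0,1,2$, then $2,1,0$, and so on. Each cube is visited once, and the path ends at the required corner.

Since $s>n'$, we have $b_\ell\le3^\ell\le a_\ell\le C3^\ell$. The lengths satisfy $N_{\ell+1}=3^{n'}N_\ell+(3^{n'}-1)b_\ell$, so $N_\ell$ is comparable to $3^{n'\ell}$. In particular,

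$$
N_{\ell+1}\le Cb_\ell^s. \tag{9}
$$

We claim that the distance along the path between any two of its points $y,y'$ is at most $C(1+\|y-y'\|)^s$.

Suppose first that $y'$ is an endpoint of $\Gamma_{\ell+1}$. If $y$ lies in the same subcube, use induction. Otherwise $\|y-y'\|\ge a_\ell$, and (9) applies.

For general points, regard the subcubes and the connecting segments as the pieces of $\Gamma_{\ell+1}$. There are three cases.

- If both points lie in one piece, the claim is trivial or follows by induction, with the same constant.
- If they lie in consecutive pieces that meet at $o$, then $(y-o)^\top(y'-o)\le0$. Both are therefore within $\|y-y'\|$ of $o$, and the endpoint estimate applies.
- Nonconsecutive pieces are disjoint boxes of a product grid with spacings $a_\ell$ and $b_\ell$. They are at least $b_\ell$ apart, and (9) applies.

This proves the claim.

With $a=a_\ell$, close $\Gamma_\ell$ as follows. Raise the first coordinate to $2a$, lower the second to $-a$, lower each coordinate other than the second to $0$ in turn, and return to the origin. Apply the three cases to the whole cube and these segments, whose nonconsecutive pieces are at least $a$ apart. The claim then holds for the shorter distance along the closed polygon.

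Finally, round every corner by a copy of one fixed smooth arc, inside a ball of radius $1/4$. This preserves (i) and (ii). Nonadjacent lattice edges are at least 1 apart, and only finitely many local shapes occur, so (iii) holds. ∎

### 4.2 Performance of the SPCA method

We use Whitney's extension theorem in the following form (Stein 1970, Chapter VI, Theorem 4). Attach a polynomial $J_x$ of degree less than $s$ to each point $x$ of a closed set $E\subset\mathbb R^n$. Suppose that, for $|\alpha|<s$ and $x,x'\in E$,

$$
|\partial^\alpha J_x(x)|\le A,\qquad|\partial^\alpha(J_x-J_{x'})(x)|\le A\|x-x'\|^{s-|\alpha|}. \tag{10}
$$

Then some function on $\mathbb R^n$ has Taylor polynomial $J_x$ at each $x\in E$, and satisfies the derivative bounds of Assumption 3 globally with constant $CA$.

**Theorem 3** *Let $n\ge3$ and $s>n-1$. There are constants $M,c>0$ and a ball $D$ with the following property. For each small $\varepsilon>0$ there are two problems with $p=1$, $m=2$ and a linear objective with $\|\nabla f\|=1$, both satisfying Assumptions 1, 3 and 4 with these $M$ and $D$, such that:*

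*(a) for the first, an SPCA sequence has at least $c\,\varepsilon^{-1-(n-1)/s}$ iterates that are not $\varepsilon$-Fritz John points;*

*(b) the second satisfies Assumption 2 with margin 1, and an SPCA sequence has at least $c\,\varepsilon^{-1-(n-2)/(s-1)}$ iterates that are not $\varepsilon$-KKT points.*

*Proof* Write $x=(\xi,\zeta)\in\mathbb R^{n'}\times\mathbb R$. Take $\ell$ large and put

$$
\rho=3^{-\ell},\qquad\delta=\rho^{s-1},\qquad\kappa=\frac{\delta}{L\rho}.
$$

The constant $L\ge2$ will be fixed later, and the estimates made before then do not depend on it. Note that $\kappa\to0$ as $\ell\to\infty$.

*A function along the curve.* Define

$$
V(t)=-\frac{\varphi(t+\kappa)-\varphi(t)}{\kappa},\qquad u(t)=\int_0^tV^\top\varphi' .
$$

The derivatives of $V$ are bounded uniformly in $\kappa$. For large $\ell$ we have $\frac12\le\|V\|\le1$ and $-1\le u'\le-\frac12$.

On the ball of radius $r_0$ about $\varphi(t_0)$, take the branch of $t(y)$ that equals $t_0$ at the centre, and put

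$$
w_{t_0}(y)=u(t(y))+V(t(y))^\top\big(y-\varphi(t(y))\big).
$$

At the centre, $w_{t_0}$ has value $u(t_0)$ and gradient $V(t_0)$. Its derivatives of orders $1,\dots,\lceil s\rceil$ are bounded by $C$.

Choose a slope $\beta$ and a horizon $T_1$ as follows.

- In case (a), $\beta=\delta^{1-n'/s}$ and $T_1=\beta\rho^{-s}$.
- In case (b), $\beta\ge1$ is a constant to be fixed later, and $T_1=T/4$.

Let

$$
E=\{(\rho\varphi(t),\zeta):0\le t\le T_1,\ \ 0\le\beta\zeta-\rho^su(t)\le\rho^s\}.
$$

This compact set lies in a fixed ball $\{\|x\|\le R_0-1\}$, with $R_0\ge2$.

*Extension.* Points $x,x'\in E$ with parameters $t,t'$ satisfy

$$
\rho^s|t-t'|\le C(\rho+\|x-x'\|)^s. \tag{11}
$$

If $|t-t'|\le T/2$, this is Lemma 6(ii). Otherwise we are in case (a). Put $\tau=\rho^{1-n'/s}$, so that $\beta=\tau^{s-1}$. Then

$$
\tau^{s-1}|\zeta-\zeta'|\ge\tfrac14\rho^s|t-t'|\ge c\tau^s .
$$

Hence $\tau\le C|\zeta-\zeta'|$, and the first inequality gives (11).

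At a point of $E$ with parameter $t$, let $J_x$ be the Taylor polynomial of the function $(\xi,\zeta)\mapsto\rho^sw_t(\xi/\rho)$. The first bound in (10) holds because $\rho^sT_1\le C$ and the derivatives of order $j\ge1$ are at most $C\rho^{s-j}$.

For the second bound, suppose first that $\|x-x'\|<r_0\rho$. Then (11) gives $|t-t'|\le C$. Since $T$ is large, both polynomials come from the same branch; in particular $J_x$ is well defined. Taylor's theorem bounds the difference in (10) by

$$
C\rho^{s-\lceil s\rceil}\|x-x'\|^{\lceil s\rceil-|\alpha|}\le C\|x-x'\|^{s-|\alpha|}.
$$

Suppose now that $\|x-x'\|\ge r_0\rho$. By (11), the two prescribed values differ by at most $C\|x-x'\|^s$. Each prescribed derivative of order $1\le j<s$ is at most $C\|x-x'\|^{s-j}$. This again gives (10).

We obtain an extension $W$ with a bound $M_0$ that is independent of $\ell$, $L$ and $\beta$. Fix $L=\max\{2,M_0\}$.

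*The problems.* Define

$$
f(x)=\zeta,\qquad g_1(x)=W(x)-\beta\zeta,\qquad g_2(x)=\|x\|^2-R_0^2,
$$

$$
G_1(z;x)=g_1(x)+\nabla g_1(x)^\top(z-x)+\tfrac L2\|z-x\|^2 .
$$

Then $g_1(z)\le G_1(z;x)\le g_1(z)+L\|z-x\|^2$. In case (b), take $\beta=M_0+L(R_0+1)^2+1$, so that $\bar y=(0,1)$ gives the Slater condition with margin 1. In both cases Assumptions 1, 3 and 4 hold, with a fixed $M$ and with $D$ the ball of radius $R_0+1$.

*The iterates.* Start at $x_0=(\rho\varphi(0),0)$. We show that, as long as $k\kappa\le T_1$, the point $x_k$ lies in $E$ with parameter $k\kappa$ and satisfies $|g_1(x_k)|\le2\delta^2/L$.

Suppose that this holds for $k$, put $t=k\kappa$, and let $t+\kappa\le T_1$. Then $\nabla g_1(x_k)=(\delta V(t),-\beta)$. The lowest point $x^+=(\xi^+,\zeta^+)$ of the ball $\{G_1(\cdot;x_k)\le0\}$ satisfies

$$
\xi^+=\rho\varphi(t)-\frac\delta LV(t)=\rho\varphi(t+\kappa),
$$

$$
0\le\zeta_k-\zeta^+=\frac{\sqrt{\beta^2+\delta^2\|V(t)\|^2+2L|g_1(x_k)|}-\beta}{L}\le\frac{5\delta^2}{2L\beta}\le\frac\delta L ,
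$$

because $\beta\ge3\delta$ for large $\ell$.

The function $\rho^sw_t(\xi/\rho)-\beta\zeta$ has the same value and gradient as $g_1$ at $x_k$. Its Hessian has norm at most $C\rho^{s-2}\le L$. Since $G_1(x^+;x_k)=0$, it follows that

$$
0\le\beta\zeta^+-\rho^su(t+\kappa)\le L\|x^+-x_k\|^2\le2\delta^2/L\le\rho^s .
$$

Thus $x^+\in E$ and $|g_1(x^+)|\le2\delta^2/L$. In particular $g_2(x^+)<0$, so $x^+$ is the unique solution of $(P_{x_k})$. This completes the induction.

*The count.* At one of these iterates, let $\mu$ attain $r=r(x_k)$, and suppose that $r\le\delta$. Since $|g_2|\ge1$ on $E$, we have $\mu_2\le r^2$. Therefore

$$
|\mu_0-\beta\mu_1|\le Cr,\qquad\mu_1\delta\le Cr .
$$

The first inequality and $\mu\in\Sigma$ give $\mu_1\ge c$. The second then gives $r\ge c_1\delta$, for a constant $c_1\le1$. This bound also holds trivially if $r>\delta$.

Choose $\ell$ maximal with $c_1\delta>2\varepsilon$. Then $\delta$ is comparable to $\varepsilon$, and none of these iterates is an $\varepsilon$-Fritz John or $\varepsilon$-KKT point. Their number is at least $T_1/\kappa$. This equals $L\delta^{-1-n'/s}$ in case (a), and is at least $c\delta^{-1-(n'-1)/(s-1)}$ in case (b). ∎

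*Remark 2* Both exponents tend to 2 as $s\downarrow n-1$. Hence, for $n\ge3$ and smoothness of order at most $n-1$, no uniform bound with an exponent below 2 is possible. The threshold $s>n-1$ is thus exact.

## 5 Conclusions

We have given a quantitative form of the global convergence theorem for the SPCA method. It applies to compact feasible sets, data of smoothness $s>\max\{2,n-1\}$, and upper estimates with a quadratic error. For $n\ge3$, the worst-case exponent is exactly $1+(n-2)/(s-1)$ for KKT points under the Slater condition. It is exactly $1+(n-1)/s$ for Fritz John points without that condition.

The bounds count the iterates that fail a stationarity test. They do not locate the last such iterate, and they do not imply convergence of the whole sequence. Their constants depend on $n$, $m$ and $s$. The examples depend on $\varepsilon$, and they show optimality for this method rather than for all algorithms. We have not shown that the logarithm in Theorem 2(a) is necessary, nor that the exponents are optimal for $n=2$ or in Propositions 1–3.

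## References

Absil PA, Mahony R, Andrews B (2005) Convergence of the iterates of descent methods for analytic cost functions. SIAM Journal on Optimization 16(2):531–547

Auslender A, Shefi R, Teboulle M (2010) A moving balls approximation method for a class of smooth constrained minimization problems. SIAM Journal on Optimization 20(6):3232–3259

Barbet L, Dambrine M, Daniilidis A (2013) The Morse–Sard theorem for Clarke critical values. Advances in Mathematics 242:217–227

Beck A, Ben-Tal A, Tetruashvili L (2010) A sequential parametric convex approximation method with applications to nonconvex truss topology design problems. Journal of Global Optimization 47(1):29–51

Bolte J, Pauwels E (2016) Majorization-minimization procedures and convergence of SQP methods for semi-algebraic and tame programs. Mathematics of Operations Research 41(2):442–465

Boob D, Deng Q, Lan G (2025) Level constrained first order methods for function constrained optimization. Mathematical Programming 209:1–61

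Canelas A, Carrasco M, López J. Robust truss optimization using the sequential parametric convex approximation method. Manuscript

Carmon Y, Duchi JC, Hinder O, Sidford A (2020) Lower bounds for finding stationary points I. Mathematical Programming 184:71–120

Cartis C, Gould NIM, Toint PL (2010) On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems. SIAM Journal on Optimization 20(6):2833–2852

Drusvyatskiy D, Ioffe AD, Lewis AS (2021) Nonsmooth optimization using Taylor-like models: error bounds, convergence, and termination criteria. Mathematical Programming 185:357–383

Josz C (2023) Global convergence of the gradient method for functions definable in o-minimal structures. Mathematical Programming 202:355–383

Marks BR, Wright GP (1978) A general inner approximation algorithm for nonconvex mathematical programs. Operations Research 26(4):681–683

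Osgood WF (1903) A Jordan curve of positive area. Transactions of the American Mathematical Society 4(1):107–112

Stein EM (1970) Singular Integrals and Differentiability Properties of Functions. Princeton University Press

Vavasis SA (1993) Black-box complexity of local minimization. SIAM Journal on Optimization 3(1):60–80

Wang N, Zhang J, Zhang S (2025) Complexity analysis of convex majorization schemes for nonconvex constrained optimization. arXiv:2506.08506

Whitney H (1935) A function not constant on a connected set of critical points. Duke Mathematical Journal 1(4):514–517

Xu J, Li G, Pong TK (2026) Kurdyka–Łojasiewicz-based convergence analysis with approximate weakly convex subdifferentials: bundle, quadratic penalty, and moving balls approximation methods. arXiv:2610.26263

Yomdin Y (1983) The geometry of critical and near-critical values of differentiable mappings. Mathematische Annalen 264:495–515

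Yomdin Y, Comte G (2004) Tame Geometry with Application in Smooth Analysis. Lecture Notes in Mathematics, vol 1834, Springer

Yu P, Pong TK, Lu Z (2021) Convergence rate analysis of a sequential convex programming method with line search for a class of constrained difference-of-convex optimization problems. SIAM Journal on Optimization 31(3):2024–2054

Yurtsever A, Sra S (2022) CCCP is Frank–Wolfe in disguise. Advances in Neural Information Processing Systems 35
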